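\documentclass[11pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[The area of the set of stabilizing costates]{The area of the set of stabilizing costates for the Bonhoeffer--van der Pol model with large negative discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakamura proposed to stop the oscillation of the Bonhoeffer--van der Pol model by running the state--costate system of a minimum energy problem with negative discount rate $-\rho$. We ask how accurately the initial costate must be chosen. Assume that the basin of the stable fixed point is the interior of an unstable limit cycle, fix an initial state, and let $\rho\to\infty$. If the horizontal line through the state meets the basin, the area of the set of successful costates is asymptotic to a positive constant times $\rho^{7/2}$. If the line passes at distance $d>0$ from the basin, the area is $\exp(-c^3d^2\rho/(2\sqrt{15})+o(\rho))$, where $c$ is the time scale parameter of the model. We also prove that for all large $\rho$ the system has no nonconstant periodic orbit with nonzero costate and, under a bistability assumption, that up to a null set its phase space consists of four open connected regions.
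\end{abstract}

\maketitle

\section{Problems and main theorems}

A neuron with a stable rest state and a stable firing cycle can be silenced by a brief pulse given at a suitable phase \cite{Best,GLR}. Stimuli of least energy for such transitions were computed in \cite{FP,CP}. A standard test case is the Bonhoeffer--van der Pol (BvP) model \cite{FitzHugh},
\[
\dot z=F(z),\qquad z=(x,y),\qquad F(z)=\bigl(c(x-x^3/3+y-r),\ -(x-a+by)/c\bigr).
\]
Throughout, $b,c>0$ and $a,r\in\R$ are fixed.

Nakamura \cite{Nakamura} added a control to the first equation and weighted its energy by $e^{\rho t}$ with $\rho>0$. The extremals of this negatively discounted problem solve
\[
(\ast)\quad
\begin{cases}
\dot x=c(x-x^3/3+y-r)+q_1,\\
\dot y=-(x-a+by)/c,\\
\dot q_1=-(\rho+c(1-x^2))q_1+q_2/c,\\
\dot q_2=-cq_1-(\rho-b/c)q_2.
\end{cases}
\]
For large $\rho$, a stable fixed point $z_*$ of $F$ gives a stable fixed point $(z_*,0)$ of $(\ast)$. The initial costates that steer a given state to rest therefore form an open set, so the control tolerates small errors. For a class of planar systems, Theorem A of \cite{Nakamura} states that this set is nonempty for some point of the stable limit cycle. For the BvP model the set is plotted there at $\rho=2.5$, with the remark that it becomes small and hard to find for large $\rho$. That paper points to Lebesgue measure as a gauge of robustness, but gives no estimate.

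In practice the state is given and only the costate is chosen. So let $U_\rho(z_0)$ be the set of $q_0\in\R^2$ for which the solution of $(\ast)$ from $(z_0,q_0)$ exists for all $t\geq0$ and converges to $(z_*,0)$. We write $|E|$ for the Lebesgue measure of a set $E$.

\begin{problem}\label{prob}
How does the area $|U_\rho(z_0)|$ behave as $\rho\to\infty$, and how does the answer depend on $z_0$?
\end{problem}

We solve this problem under the assumption (H1) below, which says that the basin $B\subset\R^2$ of $z_*$ is the interior of an unstable limit cycle. Let $J$ be the projection of $B$ to the $y$-axis, an open interval, and put
\[
d(y)=\operatorname{dist}(y,J),\qquad m(y)=|\{x\in\R : (x,y)\in B\}|.
\]

\begin{maintheorem}\label{thmA}
Assume {\rm(H1)}. For every $z_0=(x_0,y_0)\in\R^2$,
\[
\lim_{\rho\to\infty}\frac1\rho\log|U_\rho(z_0)|=-\frac{c^3}{2\sqrt{15}}\,d(y_0)^2 .
\]
\end{maintheorem}

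In the strip $\R\times J$, where $m>0$, the area does not decay at all. It tends to infinity.

\begin{maintheorem}\label{thmB}
There is an absolute constant $K\in(0,\infty)$, given by \eqref{K}, such that under {\rm(H1)}, for every $z_0=(x_0,y_0)\in\R^2$,
\[
\lim_{\rho\to\infty}\rho^{-7/2}|U_\rho(z_0)|=K\sqrt c\;m(y_0).
\]
\end{maintheorem}

To interpret these areas one should know what the other costates do. Theorem B of \cite{Nakamura} divides $\R^4$ into four regions under several hypotheses. As noted there, one of them, (A5), fails for the BvP model, and another, (AA), which serves to exclude unknown recurrent orbits, could not be checked. The next theorem gives the four regions for the BvP model at large $\rho$ without these hypotheses. Its last part uses the bistability assumption (H2) below.

\begin{maintheorem}\label{thmC}
There is $\rho_0=\rho_0(a,b,c,r)$ such that for $\rho\geq\rho_0$ the system $(\ast)$ has exactly two fixed points $e_\pm$ with $q\ne0$, and in forward time every solution does exactly one of the following:
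\begin{itemize}
\item[(a)] $x\to+\infty$ or $x\to-\infty$ in finite time;
\item[(b)] it converges to $e_+$ or $e_-$;
\item[(c)] it is bounded and $q\to0$ exponentially.
\end{itemize}
The two sets of initial points in {\rm(a)} are nonempty, open and connected, and the set in {\rm(b)} is null. For fixed $z_0$, the set $V_\rho(z_0)$ of initial costates of type {\rm(c)} has area of exact order $\rho^4$ as $\rho\to\infty$.

If {\rm(H1)} and {\rm(H2)} hold, the basins of $(z_*,0)$ and $\gamma^s\times\{0\}$ are open and connected, and together with the two sets in {\rm(a)} they cover $\R^4$ up to a null set.
\end{maintheorem}

The constant in Theorem \ref{thmA} can be explained informally. The costate decays on the time scale $1/\rho$, so the control is a short pulse, which moves $x$ much more easily than $y$. To move $y$ by $d$, the solution has to follow the curve $|x|=(cd\rho/5)e^{-\rho t/5}$. Along this curve nearby solutions separate at the rate $\sqrt{5/3}\,cx^2$, whose integral is $c^3d^2\rho/(2\sqrt{15})$.

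Strong sensitivity to the initial costate is familiar in optimal control over long horizons \cite{RaoMease,TZ}, and success rates of shooting for the van der Pol oscillator were measured numerically in \cite{CM}. Here the sensitivity appears while the control becomes shorter. Fully actuated analogues of $(\ast)$ on closed manifolds are the conformally symplectic Ma\~n\'e examples of \cite{MS}, and discount rates of both signs are studied for stochastic control in \cite{BLL}. We know of no earlier estimate of $|U_\rho(z_0)|$. Our tools are classical: barrier functions for singularly perturbed boundary value problems (see \cite{CH}), invariant cones, and converse Lyapunov functions.

\subsection{Notations and assumptions}

The assumptions concern only the planar system.
\begin{itemize}
\item[(H1)] $F$ has an asymptotically stable fixed point $z_*$ whose basin $B$ is the interior of a periodic orbit $\gamma^u$, and $\gamma^u$ is asymptotically stable for $-F$.
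\item[(H2)] $\gamma^u$ is hyperbolic, and $F$ has an asymptotically stable periodic orbit $\gamma^s$ with basin $\R^2\setminus\overline B$.
\end{itemize}
Assumption (H1) holds near any nondegenerate subcritical Hopf bifurcation, on the side where the fixed point is stable. Together, (H1) and (H2) describe the bistable portrait considered in \cite{Nakamura} for $a=0.7$, $b=0.8$, $c=3$, $r=0.342$. (We use the sign convention of \cite{FitzHugh} for $a$.)

Put $\e=\sqrt{c/\rho}$, $\delta=c^{-2}$, $\beta=1-b\delta\e^2$, and
\[
\tau=\rho t,\qquad X=\e x,\qquad Y=\e y,\qquad P=\e^3q_1/c,\qquad W=\e^5q_2/c^3 .
\]
Unless the time $t$ is named, solutions are regarded as functions of $\tau$, and a prime means $d/d\tau$. With $G=X^3/3-\e^2(X+Y-\e r)$, the system $(\ast)$ becomes
\begin{equation}\label{first}
\begin{aligned}
X'&=P-G, & Y'&=-\delta\e^2(X+bY-\e a),\\
P'&=(X^2-1-\e^2)P+W,\qquad & W'&=-\beta W-\delta\e^4P.
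\end{aligned}
\end{equation}
Let $Z=W+\delta\e^4X$. Then $(X,X',Y,Z)$ are global coordinates on $\R^4$, and by Appendix \ref{app},
\begin{equation}\label{second}
X''+X'=h(X)+Z+\e^2R,\qquad Z'=-\beta Z+\e^4S,\qquad h(X)=\frac{X^5-X^3}{3}.
\end{equation}
Here $R$ and $S$ are polynomials in $(X,Y)$ of degree three, affine in $Y$, with coefficients bounded as $\e\to0$. The function $h$ is odd, and
\begin{equation}\label{h}
h(X)\geq\frac{X^5}4\ \ (X\geq2),\qquad \frac{h(X)}X\geq-\frac1{12},\qquad h'(X)+\frac4{25}=\frac53\Bigl(X^2-\frac3{10}\Bigr)^2+\frac1{100}.
\end{equation}

We record three elementary facts, valid for small $\e$, with $C$ depending only on $a,b,c,r$.

First, suppose that $M\geq2$, $b|Y(0)|<2M$ and $|X|\leq M$ on $[0,\tau_1]$. The equations for $Y$ and $Z$ give, on this interval,
\begin{equation}\label{linear}
b|Y|<2M,\qquad |R|\leq CM^3,\qquad |Z-Z(0)e^{-\beta\tau}|\leq C\e^4M^3 .
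\end{equation}
In particular, a solution continues to exist and stays bounded as long as $X$ is bounded.

Second, on any interval of length one, the mean value theorem and an integration of $(X'+X)'$ give
\begin{equation}\label{interp}
\max|X'|\leq C\bigl(\max|X|+\max|X''+X'|\bigr).
\end{equation}

Third, let $Q=|P|+4|W|$ and $\Pi=\{|X|\leq1/2,\ Q\leq1/30\}$. By \eqref{first}, the right derivative of $Q$ is at most $-2Q/3$ when $|X|\leq1/2$. Since $\frac1{24}-\frac1{30}=\frac1{120}$, we obtain:
\begin{equation}\label{trap}
\text{as long as $|G-X^3/3|<\tfrac1{120}$, a solution in $\Pi$ stays in $\Pi$ and satisfies $Q'\leq-\tfrac23Q$.}
\end{equation}

\section{Proof of Theorem A}

Fix $z_0$. We label the solutions from $z_0$ by $v=X'(0)$ and $w=Z(0)$. The map $q_0\mapsto(v,w)$ is affine with Jacobian $\e^8c^{-4}=\rho^{-4}$. If $U_w$ denotes the set of $v$ for which $(v,w)$ corresponds to a point of $U_\rho(z_0)$, then
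\begin{equation}\label{fubini}
|U_\rho(z_0)|=\rho^4\int_\R|U_w|\,dw .
\end{equation}
Define $s\in\R$ by $w=-s^5/3$, and put
\[
\mu(\tau)=se^{-\beta\tau/5},\qquad T=\frac5\beta\log\max(1,|s|),\qquad \ell=\log\frac1\e,\qquad T_1=T+7\ell .
\]
Thus $we^{-\beta\tau}=-\mu^5/3$, and $|\mu|\leq e^{-\beta(\tau-T)/5}$ for $\tau\geq T$.

Fix $L\geq1$. When (H1) is assumed, we require $\overline B\subset\{|x|<L\}$. For $|s|\leq L/\e$ we have $T_1\leq15\ell$ if $\e$ is small, and we set
\[
I_w=\{v : \text{the solution exists on $[0,T_1]$ and } |x(T_1)|\leq L\}.
\]
In this section and the next, the constants in $C$ and $O(\cdot)$ may depend on $a,b,c,r,z_0$. They may depend on $L$ only in statements that assume $|s|\leq L/\e$. They never depend on $\e,v,w$, and $\e$ is always small.

We first locate the solutions for which $|X|$ is of moderate size at some later time.

\begin{lemma}\label{apriori}
Suppose that the solution exists on $[0,\tau_1]$ and $|X(\tau_1)|\leq2$. Then the following hold on $[0,\tau_1]$.
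\begin{itemize}
\item[(i)] $|X|+|Y|\leq C(1+|s|)$ and $Z=-\mu^5/3+O(\e^4(1+|s|)^3)$.
\item[(ii)] If $|s|\leq L/\e$, then $|X|\leq2+2|\mu|$, $G=X^3/3+O(\e)$, $Z=-\mu^5/3+O(\e)$, and
\begin{equation}\label{reduced}
X''+X'=h(X)-\mu^5/3+O\bigl(\e(1+|X|^3)\bigr).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\max(2,\max|X|)$. If $M>2$, then $X=\pm M$ at an interior extremum, where $\pm(X''+X')\leq0$. By \eqref{second}--\eqref{linear}, $M^5/4\leq|w|+CM^3$. Hence $M\leq C(1+|s|)$, and \eqref{linear} gives (i).

If $|s|\leq L/\e$, then $|X|+|Y|\leq C/\e$. This gives the formulas for $G$ and $Z$, and also \eqref{reduced}, because $R$ is affine in $Y$. Suppose that $X-2|\mu|$ has a maximum greater than $2$. It is attained at an interior point, where $X''+X'\leq2(|\mu|''+|\mu|')\leq0$. But there $X>2$ and $|\mu|<X/2$, so the right side of \eqref{reduced} is at least $X^5/4-X^5/96-C\e X^3>0$. This is a contradiction. The same argument applies to $-X$.
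\end{proof}

\begin{lemma}\label{track}
Let $|s|\geq1$ and $|X(\tau_1)|\leq2$.
\begin{itemize}
\item[(i)] If $\tau_1\geq2$, then $|X-\mu|\leq C$ on $[1/|s|,1]$.
\item[(ii)] If $|s|\leq L/\e$ and $\tau_1\geq T+1$, then $|X-\mu|\leq C$ on $[1/|s|,\tau_1]$.
\end{itemize}
\end{lemma}

\begin{proof}
In (ii), the times $\tau\geq T$ are covered by Lemma \ref{apriori}. So let $\tau_0\in[1/|s|,1]$ in case (i), and $\tau_0\in[1/|s|,T]$ in case (ii). Put $\mu_0=|\mu(\tau_0)|\geq e^{-1/5}$ and $\lambda=\min(\tau_0,1)$, so that $1/\lambda\leq C\mu_0$. On the interval $|\tau-\tau_0|\leq\lambda$, the function $|\mu|$ is comparable to $\mu_0$, and by Lemma \ref{apriori} the difference $D=X-\mu$ satisfies
\[
|D|\leq C_1\mu_0,\qquad D''+D'=\frac{X^5-\mu^5}3+O(\mu_0^3)=kD+O(\mu_0^3),
\]
where $k=\frac16\bigl(X^4+\mu^4+(X+\mu)^2(X^2+\mu^2)\bigr)\geq\mu^4/6$.

For either sign, $\pm D-3C_1\mu_0(\tau-\tau_0)^2/\lambda^2$ attains its maximum at an interior point $\tau_2$ of the interval. There $\pm(D''+D')\leq12C_1\mu_0/\lambda^2\leq C\mu_0^3$. Hence $\pm D(\tau_0)\leq\pm D(\tau_2)\leq C/\mu_0\leq C$.
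\end{proof}

The next lemma will show that a successful solution cannot wait near $X=\pm1$ after the time $T$.

\begin{lemma}\label{decay}
Let $|s|\leq L/\e$, $\tau_0\geq T$, $1\leq\tau_1-\tau_0\leq7\ell$ and $|x(\tau_1)|\leq L$. Then
\[
|X|+|X'|+Q\leq Ce^{-(\tau-\tau_0)/10}\qquad\text{on }[\tau_0,\tau_1].
\]
\end{lemma}

\begin{proof}
On this interval $|X|\leq4$, and both $\e$ and $|\mu|^5$ are at most $e^{-(\tau-\tau_0)/10}$. By \eqref{reduced}, the function $u=e^{(\tau-\tau_0)/10}X$ satisfies
\[
u''+\frac45u'=\Bigl(\frac9{100}+\frac{h(X)}X\Bigr)u+O(1).
\]
The coefficient of $u$ is at least $\frac9{100}-\frac1{12}=\frac1{150}$, so $|u|\leq C$ at an interior maximum of $|u|$. Also $|u(\tau_0)|\leq4$ and $|u(\tau_1)|\leq L$. This proves the bound for $X$. The bound for $X'$ follows from \eqref{reduced} and \eqref{interp}. The bound for $Q$ follows from $P=X'+G$, $W=Z-\delta\e^4X$ and Lemma \ref{apriori}(ii).
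\end{proof}

\begin{lemma}\label{shoot}
Let $|s|\leq L/\e$. The map $v\mapsto x(T_1)$ sends $I_w$ onto $[-L,L]$. For $v\in I_w$ we have $|y|\leq C$ on $[0,T_1]$, and
\begin{equation}\label{height}
y(T_1)=y_0-5\delta\e s+O(\e\ell).
\end{equation}
\end{lemma}

\begin{proof}
Take $M$ large, depending on $w$, and stop each solution when $|X|$ first reaches $M$. If $X=\pm M$ at that time, then $\pm X'\geq0$, and $\pm(X''+X')>0$ by \eqref{second}--\eqref{linear}. Hence $\pm X'>0$, since otherwise $|X|$ would have a strict local minimum there. So the value at $T_1$ of the stopped function $X$ is continuous in $v$. Before stopping, $X''+X'$ is bounded independently of $v$, so this value is $\pm M$ when $\pm v$ is large. The intermediate value theorem gives the first claim.

Let $v\in I_w$. We have $y'=-\delta\e X-\delta\e^2(by-a)$, and $\int_0^{T_1}|X|\leq C/\e$ by Lemma \ref{apriori}(ii). Hence $|y|\leq C$. By Lemmas \ref{apriori} and \ref{track}, $\int_0^{T_1}|X-\mu|=O(\ell)$. Since $\int_0^{T_1}\mu=5s+O(1)$, we get \eqref{height}.
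\end{proof}

We now relate $U_w$ to the position of $z(T_1)$. We use the converse Lyapunov theorem \cite{Wilson}: a compact asymptotically stable invariant set of a smooth vector field admits a smooth proper function from its basin to $[0,\infty)$ which vanishes exactly on the set and has negative derivative along the field elsewhere.

\begin{lemma}\label{total}
Assume {\rm(H1)}. Let $\mathcal K\subset B$ be compact and let $\mathcal V$ be a neighborhood of $\overline B$. There is $\theta>0$ such that the following hold for $\dot z=F(z)+p(t)$, $t\geq t_0$, whenever $p$ is continuous and $|p|\leq\theta$.
\begin{itemize}
\item[(i)] If $z(t)\to z_*$, then $z(t)\in\mathcal V$ for all $t\geq t_0$.
\item[(ii)] If $z(t_0)\in\mathcal K$ and $p(t)\to0$, then $z(t)\to z_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\overline B$ is asymptotically stable for $-F$. Choose a positive sublevel set of its Lyapunov function inside $\mathcal V$. For small $\theta$ this set is backward invariant for the perturbed equation, and it contains $z(t)$ for all large $t$.

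(ii) Choose a positive sublevel set of a Lyapunov function of $z_*$ that contains $\mathcal K$. For small $\theta$ it is forward invariant. Since $p\to0$, the solution eventually enters and stays in every smaller positive sublevel set.
\end{proof}

\begin{proposition}\label{landing}
Assume {\rm(H1)}, and let $\mathcal K,\mathcal V$ be as in Lemma \ref{total}. For all sufficiently small $\e$ and all $|s|\leq L/\e$,
\[
\{v\in I_w : z(T_1)\in\mathcal K\}\subset U_w\subset\{v\in I_w : z(T_1)\in\mathcal V\}.
\]
\end{proposition}

\begin{proof}
We may assume $\mathcal V\subset\{|x|<L\}$. Lemma \ref{apriori}(ii) gives $G-X^3/3=O(\e)$ whenever $|X|\leq2$. So by \eqref{trap}, a solution that is in $\Pi$ at a time $\sigma$ stays there, with $Q\leq e^{-2(\tau-\sigma)/3}$. Consequently
\begin{equation}\label{small}
q\to0,\qquad\text{and}\qquad |q_1|\leq c\e^{-3}Q\leq c\e\quad\text{for }\tau\geq\sigma+6\ell .
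\end{equation}

If $v\in I_w$, Lemma \ref{decay} on $[T,T_1]$ shows that the solution is in $\Pi$ at the time $T+\ell$. The first inclusion follows from \eqref{small} and Lemma \ref{total}(ii).

Now let $v\in U_w$. Since $(z_*,0)$ is an interior point of $\Pi$, there is a first time $\sigma\geq T$ at which the solution is in $\Pi$. By \eqref{small} and Lemma \ref{total}(i), $z(\tau)\in\mathcal V$ for all $\tau\geq\sigma+6\ell$. Suppose that $\sigma>T+\ell$. Then Lemma \ref{decay} applies on $[\sigma-\ell,\sigma+6\ell]$ and shows that the solution is in $\Pi$ at the time $\sigma-\ell/2$. This contradicts the choice of $\sigma$. Hence $\sigma+6\ell\leq T_1$, and $z(T_1)\in\mathcal V$.
\end{proof}

It remains to find how fast solutions separate. Take two solutions with the same $w$ and with $v\neq\tilde v$, and put
\[
(\xi,\eta,\zeta)=\frac{(X-\tilde X,\ Y-\tilde Y,\ Z-\tilde Z)}{v-\tilde v},\qquad \nu=\xi'+\frac\xi5,
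\]
\[
\alpha=\int_0^1h'\bigl(\tilde X+u(X-\tilde X)\bigr)\,du,\qquad \Gamma=1+X^2+\tilde X^2 .
\]
At $\tau=0$ we have $\xi=\eta=\zeta=0$ and $\nu=1$. The last identity in \eqref{h} gives
\begin{equation}\label{alpha}
\alpha+4/25\geq\Gamma/C .
\end{equation}
This inequality prevents the two solutions from crossing.

\begin{lemma}\label{cone}
Suppose that both solutions exist on $[0,\tau_1]$, where $\tau_1\leq15\ell$, and that $|Y|\leq C(1+|X|)$ and $|\tilde Y|\leq C(1+|\tilde X|)$ there. Then on this interval $\xi\geq0$, $\nu>0$, and
\begin{equation}\label{var}
\xi'=\nu-\frac\xi5,\qquad \nu'=\Bigl(\alpha+\frac4{25}+O(\e\Gamma)\Bigr)\xi-\Bigl(\frac45+O(\e)\Bigr)\nu .
\end{equation}
\end{lemma}

\begin{proof}
By the hypothesis on $Y$ and $\tilde Y$, the difference quotients $\Delta R$ and $\Delta S$ of $R$ and $S$ are $O(\Gamma(|\xi|+|\eta|))$. From \eqref{first} and \eqref{second},
\[
\nu'=\Bigl(\alpha+\frac4{25}\Bigr)\xi-\frac45\nu+\zeta+\e^2\Delta R,\qquad
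\eta'=-\delta\e^2(\xi+b\eta),\qquad \zeta'=-\beta\zeta+\e^4\Delta S .
\]
The inequality $|\zeta|<\e\nu$ holds at $\tau=0$. Suppose that it holds on $[0,\tau_2)$. Then $e^{\tau/5}\xi$ is strictly increasing there, so on $(0,\tau_2]$ we have $\xi>0$ and
\[
|\eta(\tau)|\leq\delta\e^2\int_0^\tau\xi\leq5\delta\e^2e^{\tau/5}\xi(\tau)\leq5\delta\e^{-1}\xi(\tau).
\]
Therefore \eqref{var} holds on $[0,\tau_2]$, and $\zeta'=-\beta\zeta+O(\e^3\Gamma)\xi$. If $\e\nu=\pm\zeta$ at $\tau_2$, then at this time
\[
\e^{-1}(\e\nu\mp\zeta)'=\Bigl(\alpha+\frac4{25}+O(\e\Gamma)\Bigr)\xi+\Bigl(\beta-\frac45+O(\e)\Bigr)\nu>0
\]
by \eqref{alpha}. This is impossible at the first zero of a positive function. So $|\zeta|<\e\nu$ on all of $[0,\tau_1]$.
\end{proof}

\begin{proposition}\label{growth}
Let $\kappa=\frac52\sqrt{5/3}$.
\begin{itemize}
\item[(i)] If $|s|\leq L/\e$ and $v,\tilde v\in I_w$ are distinct, then $\xi(T_1)=\exp\bigl(\kappa s^2+O(1+|s|)\bigr)$.
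\item[(ii)] For every $w\in\R$, the set of $v$ such that $|X(\tau_1)|\leq2$ for some $\tau_1\geq2$ has diameter at most $Ce^{-s^2/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), Lemma \ref{cone} applies on $[0,T_1]$, because $y$ is bounded by Lemma \ref{shoot}.

In case (ii) with $|s|<1$, Lemma \ref{apriori}(i) and \eqref{interp} give $|v|\leq C$, which suffices. So in case (ii) let $|s|\geq1$. On $[0,1/|s|]$ we have $|Y'|\leq C|s|$, hence $|Y|\leq C$. On $[1/|s|,1]$ we have $|Y|\leq C|s|\leq C(1+|X|)$ by Lemma \ref{track}(i). Thus Lemma \ref{cone} applies on $[0,1]$ to any two points of the set.

In both cases put
\[
g=\sqrt{5/3}\,\mu^2,\qquad N=\nu+(g+4/5)\xi>0 .
\]
Then $N(0)=1$, $|g'|\leq g$, and $\Gamma\leq C(1+g)$ by Lemma \ref{apriori}. From \eqref{var},
\[
N'-gN=\bigl(\alpha-g^2+O(g+\e\Gamma)\bigr)\xi+O(\e)\nu .
\]
Since $\xi$ and $\nu$ are nonnegative, it follows that
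\begin{equation}\label{logN}
\Bigl|\frac{N'}N-g\Bigr|\leq C\Bigl(\frac{|\alpha-g^2|+g}{1+g}+\e\Bigr).
\end{equation}
We bound the right side of \eqref{logN} on three ranges.
\begin{itemize}
\item If $|s|\geq1$, it is $O(s^2)$ on $[0,1/|s|]$.
\item If $|s|\geq1$, Lemma \ref{track} gives $\alpha=g^2+O(|\mu|^3)$ on $[1/|s|,T]$ in case (i), and on $[1/|s|,1]$ in case (ii). There the right side is $O(|\mu|)$.
\item In case (i), Lemma \ref{decay} gives $|\alpha|+g\leq Ce^{-(\tau-T)/5}$ on $[T,T_1]$. There the right side is $O(e^{-(\tau-T)/5}+\e)$.
\end{itemize}
These ranges cover the interval in question, since $T=0$ when $|s|<1$. Integrating,
\begin{equation}\label{N}
\log N(\tau)=\int_0^\tau g+O(1+|s|).
\end{equation}
Moreover, $\nu'\geq-\nu$ by \eqref{alpha} and \eqref{var}. Together with $\xi'=\nu-\xi/5$ this gives
\begin{equation}\label{recover}
\xi(\tau+\tfrac12)\geq\frac{\xi(\tau)+\nu(\tau)}C\geq\frac{N(\tau)}{C(1+g(\tau))}.
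\end{equation}

In case (i), for $\tau\in[T,T_1]$ we have $\int_0^\tau g=\kappa(s^2-\mu^2)/\beta=\kappa s^2+O(1)$. The claim follows from \eqref{N}, from $\xi\leq\frac54N$, and from \eqref{recover} at $\tau=T_1-\frac12$.

In case (ii), $\int_0^{1/2}g\geq\frac12\sqrt{5/3}\,e^{-1/5}s^2\geq0.52s^2$. So $\xi(1)\geq\exp(0.52s^2-C|s|)$. Since $|X(1)-\tilde X(1)|\leq C|s|$, we get $|v-\tilde v|\leq Ce^{-s^2/2}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thmA}}

Let $s_0=d(y_0)/(5\delta)$. Since
\[
\frac{\kappa s_0^2}{\e^2}=\frac52\sqrt{\frac53}\cdot\frac{c^4d(y_0)^2}{25}\cdot\frac\rho c=\frac{c^3d(y_0)^2}{2\sqrt{15}}\,\rho,
\]
we have to show that $\e^2\log|U_\rho(z_0)|\to-\kappa s_0^2$. Choose $L\geq3(s_0+1)$, so that $L^2/2>\kappa s_0^2$. Note that $|dw|=\frac53s^4|ds|$.

\emph{Upper bound.} The set $U_w$ is contained in the set of Proposition \ref{growth}(ii). So the range $|s|>L/\e$ contributes at most $\exp(-(L^2/2+o(1))/\e^2)$ to \eqref{fubini}.

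Suppose that $|s|\leq L/\e$ and $U_w\neq\emptyset$. By Proposition \ref{landing} and \eqref{height}, the distance from $y_0-5\delta\e s$ to $J$ is $o(1)$, uniformly in $s$. Hence $\e|s|\geq s_0-o(1)$. Since $U_w\subset I_w$, and $|X(T_1)|\leq L\e$ on $I_w$, Proposition \ref{growth}(i) gives
\begin{equation}\label{dominate}
|U_w|\leq2L\e\exp\bigl(-\kappa s^2+C(1+|s|)\bigr).
\end{equation}
Therefore $\limsup\e^2\log|U_\rho(z_0)|\leq-\kappa s_0^2$.

\emph{Lower bound.} Let $0<\theta<\delta$. Choose $(x_1,y_1)\in B$ with $|y_1-y_0|<d(y_0)+\theta$, and $\lambda\in(0,\theta)$ such that
\[
\mathcal K=[x_1-\lambda,x_1+\lambda]\times[y_1-\lambda,y_1+\lambda]\subset B .
\]
Consider those $s$ for which $|y_0-5\delta\e s-y_1|\leq\lambda/2$. They satisfy $\e|s|\leq s_0+\theta/\delta\leq L$, and for small $\e$ the corresponding $w$ fill an interval of length at least one.

For such $w$, Lemma \ref{shoot} and Proposition \ref{landing} show that the image of $U_w$ under $v\mapsto x(T_1)$ contains $[x_1-\lambda,x_1+\lambda]$. By Proposition \ref{growth}(i), this map has Lipschitz constant at most $\e^{-1}\exp(\kappa s^2+C/\e)$ on $I_w$. Hence $|U_w|\geq2\lambda\e\exp(-\kappa s^2-C/\e)$, and
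\[
\liminf\e^2\log|U_\rho(z_0)|\geq-\kappa(s_0+\theta/\delta)^2 .
\]
Letting $\theta\to0$ finishes the proof. \qed

\section{Proof of Theorem B}

By \eqref{dominate}, the leading term of order $\rho^4\e$ in \eqref{fubini} comes from bounded $w$. We therefore fix $w$ and pass to the limit problem
\begin{equation}\label{limit}
X''+X'=h(X)+we^{-\tau},\qquad X(0)=0,\qquad X(\tau)=O(e^{-\tau/10})\ \text{ as }\tau\to\infty,
\end{equation}
which contains none of the parameters of the model.

\begin{lemma}\label{positive}
Let $\alpha>-4/25$ be continuous and integrable on $[0,\infty)$. The solution of $\xi''+\xi'=\alpha\xi$, $\xi(0)=0$, $\xi'(0)=1$ has a finite positive limit at infinity, and $\xi+\xi'$ has the same limit.
\end{lemma}

\begin{proof}
With $\nu=\xi'+\xi/5$, the equations \eqref{var} hold without error terms. So $\xi,\nu>0$ for $\tau>0$. The function $n=\xi+\xi'=\nu+\frac45\xi$ satisfies $|n'|=|\alpha|\xi\leq\frac54|\alpha|n$. Hence $n$ has a finite positive limit, and $\xi'=n-\xi$ shows that $\xi$ has the same limit.
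\end{proof}

\begin{lemma}\label{converge}
For each $w\in\R$, the problem \eqref{limit} has exactly one solution $X_w$. Let $\xi_w$ be the solution in Lemma \ref{positive} for $\alpha=h'(X_w)$, and let $\Lambda(w)$ be its limit. Then, for fixed $w$, $\xi(T_1)\to\Lambda(w)$ as $\e\to0$, uniformly over distinct $v,\tilde v\in I_w$.
\end{lemma}

\begin{proof}
Two different solutions of \eqref{limit} would have different initial slopes. By Lemma \ref{positive}, their difference quotient would have a positive limit, although both tend to zero. This proves uniqueness.

Take any sequence $\e\to0$ and any $v\in I_w$; these sets are nonempty by Lemma \ref{shoot}. By Lemma \ref{apriori} and \eqref{interp}, $X$, $X'$ and $X''$ are uniformly bounded on $[0,T_1]$. A subsequence therefore converges locally in $C^1$. By \eqref{reduced} and Lemma \ref{decay}, the limit solves \eqref{limit}. So $X_w$ exists, and by uniqueness $X\to X_w$ locally uniformly in $\tau$ and uniformly in $v\in I_w$. By \eqref{var}, $(\xi,\xi')\to(\xi_w,\xi_w')$ in the same sense.

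Fix a large $\tau_0$, and let $n=\xi+\xi'$. By \eqref{var} and Lemma \ref{decay}, $|n'|\leq C(e^{-(\tau-T)/5}+\e)n$ on $[\tau_0,T_1]$. Hence on this interval
\[
\Bigl|\log\frac{n(\tau)}{n(\tau_0)}\Bigr|\leq C\bigl(e^{-(\tau_0-T)/5}+\e\ell\bigr).
\]
Here $T$ is bounded because $w$ is fixed. Finally,
\[
\xi(T_1)=e^{\tau_0-T_1}\xi(\tau_0)+\int_{\tau_0}^{T_1}e^{\tau-T_1}n(\tau)\,d\tau .
\]
Let first $\e\to0$ and then $\tau_0\to\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{thmB}}

Fix $w$. By Lemmas \ref{shoot} and \ref{converge}, the map $v\mapsto x(T_1)$ is a bijection from $I_w$ to $[-L,L]$, and all its difference quotients equal $(\Lambda(w)+o(1))/\e$. In particular $1/\Lambda(w)=\lim|I_w|/(2L\e)$ is measurable in $w$. Proposition \ref{growth}(i) gives $\Lambda(w)=\exp(\kappa s^2+O(1+|s|))$, so
\begin{equation}\label{K}
K=\int_\R\frac{dw}{\Lambda(w)}
\end{equation}
is finite and positive.

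By \eqref{height}, $y(T_1)\to y_0$ uniformly on $I_w$. Hence, by Proposition \ref{landing}, for small $\e$ the image of $U_w$ under this bijection contains any given compact subset of $\{x:(x,y_0)\in B\}$. It is also contained in any given neighborhood of $\{x:(x,y_0)\in\overline B\}$. Both sets have measure $m(y_0)$, because the analytic closed curve $\gamma^u$ meets a line in finitely many points. Therefore
\[
\lim_{\e\to0}\frac{|U_w|}\e=\frac{m(y_0)}{\Lambda(w)} .
\]
On the range $|s|\leq L/\e$, the estimate \eqref{dominate} allows dominated convergence. The remaining range contributes $o(\e)$ to $\int|U_w|\,dw$, by Proposition \ref{growth}(ii). Thus $\e^{-1}\int|U_w|\,dw\to Km(y_0)$. Since $\rho^4\e=\sqrt c\,\rho^{7/2}$, the theorem follows from \eqref{fubini}. \qed

\section{Proof of Theorem C}

We treat unbounded and bounded solutions separately. In the two lemmas the initial point is arbitrary, and the constants and the smallness of $\e$ depend only on $a,b,c,r$. Define the nonempty open connected sets
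\[
E_\pm=\{\pm X>2,\ \ \pm X'>0,\ \ b|Y|<2|X|,\ \ |Z|<|X|^3/2\}.
\]

\begin{lemma}\label{blow}
On a solution that enters $E_\pm$, $X\to\pm\infty$ in finite time. Every solution that is unbounded in forward time enters $E_+$ or $E_-$.
\end{lemma}

\begin{proof}
We treat $E_+$; the other case is the same. On its closure,
\begin{equation}\label{push}
X''+X'\geq X^5/4-X^3/2-C\e^2X^3\geq X^5/9 .
\end{equation}
Consider a first exit time from $E_+$. There $X>2$ and $X'\geq0$. If $X'=0$, then $X''>0$ by \eqref{push}. If $b|Y|=2X$, then $|Y|'<0$ by \eqref{first}. If $|Z|=X^3/2$, then $|Z|'\leq-\beta X^3/2+C\e^4X^3<0$. Each case is impossible at a first exit time, so $E_+$ is forward invariant.

In $E_+$ the function $X$ increases, and by \eqref{push} it cannot stay bounded. Regard $X'$ as a function of $X$. Where $X\geq6$ and $X'\leq X^2$, we have $dX'/dX\geq X^3/9-1>3X$. Hence $X'>X^2$ for all large $X$, and $X$ blows up in finite time.

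If a solution is unbounded, so is $X$. For large $M$, consider the first time at which $|X|=M$, say $X=M$. By \eqref{linear}, $b|Y|<2M$ and $|Z|<M^3/2$ at that time. Also $X'\geq0$, and \eqref{push} excludes $X'=0$ as in Lemma \ref{shoot}. So the solution is in $E_+$.
\end{proof}

\begin{lemma}\label{bounded}
A bounded solution either eventually stays in $\Pi$, with $q\to0$ exponentially, or converges to a fixed point with $q\neq0$.
\end{lemma}

\begin{proof}
The $\omega$-limit set $\Omega$ is compact and connected, and it consists of solutions defined on all of $\R$. Let $M=\max(2,\max_\Omega|X|)$. Integrating the equations for $Y$ and $Z$ from $-\infty$ gives $|Y|\leq CM$ and $|Z|\leq C\e^4M^3$ on $\Omega$. If $M>2$, evaluating \eqref{second} where $|X|=M$ gives $M^5/4\leq CM^3$. So $M\leq C$, and on $\Omega$
\begin{equation}\label{omega}
|X|+|X'|+|Y|\leq C,\qquad W=O(\e^4),\qquad G=X^3/3+O(\e^2),\qquad X''+X'=h(X)+O(\e^2).
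\end{equation}
If $\Omega$ meets the interior of $\Pi$, then \eqref{trap} gives the first alternative. Assume that it does not.

We claim that $|X^2-1|<1/100$ on $\Omega$ if $\e$ is small. Otherwise there are a sequence $\e\to0$ and solutions in such limit sets with $|X(0)^2-1|\geq1/100$. By \eqref{omega}, a subsequence converges locally in $C^1$ to a bounded solution of $X''+X'=h(X)$ on $\R$ that avoids a neighborhood of $(X,X')=(0,0)$. The energy $\frac12X'^2-\int_0^Xh$ has derivative $-X'^2$, so this solution tends to $1$ or $-1$ at each end. These two equilibria have the same energy. Hence $X\equiv\pm1$, which is a contradiction.

Since $\Omega$ is connected, the values of $X$ on $\Omega$ lie in an interval near $1$ or near $-1$, on which $h'\geq1/2$. Let $D=\max_\Omega X-\min_\Omega X$. For any two solutions in $\Omega$, integration from $-\infty$ gives $|Y-\tilde Y|\leq D/b$ and $|Z-\tilde Z|\leq C\e^4D$. Choose them with $X(0)-\tilde X(0)=D$. Then $X-\tilde X$ has a maximum at $\tau=0$, and \eqref{second} gives $0\geq D/2-C\e^2D$. So $D=0$, and $\Omega$ is a single point. At this fixed point $P=G\neq0$.
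\end{proof}

\subsection*{Proof of Theorem \ref{thmC}}

By \eqref{first}, the fixed points with $q\neq0$ are given by
\[
X^2=1+\e^2+\delta\e^4/\beta,\qquad Y=(\e a-X)/b,\qquad P=G,\qquad W=-\delta\e^4P/\beta .
\]
Here $G=\pm\frac13+O(\e^2)\neq0$, so there are exactly two. The alternatives (a)--(c) now follow from Lemmas \ref{blow} and \ref{bounded}.

The two sets in (a) consist of the points whose orbits enter $E_+$ and $E_-$ respectively. They are open. They are connected because each point is joined to $E_\pm$ by its orbit.

In the coordinates $(X,X',Y,Z)$, the Jacobian matrix at $e_\pm$ converges as $\e\to0$ to a matrix with eigenvalues $0$, $-1$ and $(-1\pm\sqrt{11/3})/2$. So it has a positive eigenvalue for small $\e$. By the center-stable manifold theorem \cite{Kelley}, every orbit converging to $e_\pm$ eventually lies in a fixed local manifold of dimension three. Hence the set in (b) is null.

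Fix $z_0$. A solution of type (c) eventually stays in $\Pi$. So Proposition \ref{growth}(ii), which does not use (H1), gives $|V_\rho(z_0)|\leq C\rho^4$. Conversely, by \eqref{linear} and \eqref{trap}, for large $\rho$ the set $V_\rho(z_0)$ contains all $q_0$ with $Q\leq1/30$. The area of these is a positive constant times $\rho^4$.

Finally assume (H1) and (H2). For small $\e$, the sets $\{(z_*,0)\}$, $\gamma^s\times\{0\}$ and $\gamma^u\times\{0\}$ lie in the interior of $\Pi$, where $Q'\leq-2Q/3$. The proof of Lemma \ref{total}(ii), applied to small sublevel sets around $z_*$ and $\gamma^s$, shows that the first two are asymptotically stable for $(\ast)$. As they are connected, their basins are open and connected. The orbit $\gamma^u\times\{0\}$ has one Floquet multiplier greater than one and two of modulus less than one. So its stable manifold has dimension three and is null.

Let a solution be of type (c), so that its limit set lies in $\{q=0\}$. If the limit set contains a point $(z,0)$ with $z\notin\gamma^u$, then this point, and hence the solution, lies in one of the two open basins. Otherwise the solution lies in the stable manifold of $\gamma^u\times\{0\}$. This proves the theorem. \qed

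\section{Application to the stable limit cycle}

We return to the task of stopping the oscillation. Let
\[
p_\rho(z_0)=|U_\rho(z_0)|/|V_\rho(z_0)|
\]
be the proportion of successful costates among those for which the control dies out. In the bistable case, both regimes of Problem \ref{prob} always occur on the cycle.

\begin{proposition}
Assume {\rm(H1)} and {\rm(H2)}. The sets $\gamma_1=\{z\in\gamma^s: y\in J\}$ and $\gamma_2=\{z\in\gamma^s: d(y)>0\}$ are nonempty and open in $\gamma^s$, and they cover all but finitely many of its points. As $\rho\to\infty$:
\begin{itemize}
\item[(i)] if $z_0\in\gamma_1$, then $p_\rho(z_0)$ is of exact order $\rho^{-1/2}$;
\item[(ii)] if $z_0\in\gamma_2$ and $d=d(y_0)$, then
\[
p_\rho(z_0)=\exp\Bigl(-\frac{c^3d^2}{2\sqrt{15}}\,\rho+o(\rho)\Bigr),\qquad
\inf_{q\in U_\rho(z_0)}|q_2|\sim\frac{c^3}3\Bigl(\frac{cd\rho}5\Bigr)^5 .
\]
\end{itemize}
\end{proposition}

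\begin{proof}
The cycle $\gamma^s$ encloses a fixed point, and $z_*$ is the only one. So $\gamma^s$ encloses $\overline B$. It therefore crosses $\R\times J$, and its highest and lowest points lie in $\gamma_2$. Being analytic, it meets the two boundary lines of the strip in finitely many points.

The estimates of $p_\rho$ follow from Theorems \ref{thmA}, \ref{thmB} and \ref{thmC}. The two parts of the proof of Theorem \ref{thmA} show that $\e\inf\{|s|:U_w\neq\emptyset\}\to c^2d/5$. Since $q_2(0)=-c^3\e^{-5}s^5/3+O(1)$, the last formula follows.
\end{proof}

\begin{remark}
All three theorems concern large $\rho$. The proof of Lemma \ref{bounded} uses compactness and gives no explicit value of $\rho_0$. In particular, we make no claim about the value $\rho=2.5$ used in the simulations of \cite{Nakamura}.
\end{remark}

\appendix

\section{Derivation of the second order system}\label{app}

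From \eqref{first} we have $P=X'+G$ and $G'=(X^2-\e^2)X'-\e^2Y'$. Hence
\[
X''=P'-G'=-X'+(X^2-1-\e^2)G+W+\e^2Y'.
\]
Substituting $W=Z-\delta\e^4X$ and the equation for $Y'$ gives the first equation of \eqref{second}, with
\[
R=-X^3/3-(X^2-1-\e^2)(X+Y-\e r)-\delta\e^2(2X+bY-\e a).
\]
Also $Z'=W'+\delta\e^4(P-G)=-\beta W-\delta\e^4G$. This gives the second equation, with $S=\delta(\beta X-G)$.

\begin{thebibliography}{99}

\bibitem{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{Infinite horizon stochastic optimal control with sign-changing discount factor}, arXiv:2607.13547 (2026).

\bibitem{Best} E. N. Best, \emph{Null space in the Hodgkin--Huxley equations: a critical test}, Biophys. J. 27 (1979), 87--104.

\bibitem{CP} J. Chang and D. Paydarfar, \emph{Switching neuronal state: optimal stimuli revealed using a stochastically-seeded gradient algorithm}, J. Comput. Neurosci. 37 (2014), 569--582.

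\bibitem{CH} K. W. Chang and F. A. Howes, \emph{Nonlinear Singular Perturbation Phenomena: Theory and Applications}, Springer, 1984.

\bibitem{CM} E. Cristiani and P. Martinon, \emph{Initialization of the shooting method via the Hamilton--Jacobi--Bellman approach}, J. Optim. Theory Appl. 146 (2010), 321--346.

\bibitem{FitzHugh} R. FitzHugh, \emph{Impulses and physiological states in theoretical models of nerve membrane}, Biophys. J. 1 (1961), 445--466.

\bibitem{FP} D. B. Forger and D. Paydarfar, \emph{Starting, stopping, and resetting biological oscillators: in search of optimum perturbations}, J. Theoret. Biol. 230 (2004), 521--532.

\bibitem{GLR} R. Guttman, S. Lewis and J. Rinzel, \emph{Control of repetitive firing in squid axon membrane as a model for a neuroneoscillator}, J. Physiol. 305 (1980), 377--395.

\bibitem{Kelley} A. Kelley, \emph{The stable, center-stable, center, center-unstable, unstable manifolds}, J. Differential Equations 3 (1967), 546--570.

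\bibitem{MS} S. Mar\`o and A. Sorrentino, \emph{Aubry--Mather theory for conformally symplectic systems}, Comm. Math. Phys. 354 (2017), 775--808.

\bibitem{Nakamura} F. Nakamura, \emph{Asymptotically stable control problems by infinite horizon optimal control with negative discounting}, arXiv:2006.00145 (2020).

\bibitem{RaoMease} A. V. Rao and K. D. Mease, \emph{Dichotomic basis approach to solving hyper-sensitive optimal control problems}, Automatica 35 (1999), 633--642.

\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{The turnpike property in finite-dimensional nonlinear optimal control}, J. Differential Equations 258 (2015), 81--114.

\bibitem{Wilson} F. W. Wilson, Jr., \emph{Smoothing derivatives of functions and applications}, Trans. Amer. Math. Soc. 139 (1969), 413--428.

\end{thebibliography}

\end{document}
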